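# Short hardness proofs for the maximum feasible subsystem problem with 0/1-coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem MRFS we are given constraints $\ell_i \le a_i^T x \le u_i$, with $a_i \in \{0,1\}^n$, and must satisfy as many as possible with one vector $x \ge 0$. The main theorem of Elbassioni, Raman, Ray and Sitters says that if no constraint may be violated, the problem is APX-hard even for polynomially bounded right-hand sides and interval matrices whose rows form a clique. We give the following simplified proofs.

1. We prove that theorem in full by a reduction from MAX-CUT with three equations per edge. The optimum of the system equals the number of edges plus the size of a maximum cut.

2. For general 0/1-matrices and exponentially large right-hand sides, we give a direct analysis of the known $n^{1-\epsilon}$ inapproximability (assuming $P \neq NP$), which allows the upper bounds to be violated by any constant factor.

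## 1 Introduction

When a linear system has no solution, a natural repair is to keep as many of its constraints as can hold together. This is the *maximum feasible subsystem* problem. Elbassioni, Raman, Ray and Sitters [5] studied the version MRFS, in which the coefficients are 0 or 1, the variables are non-negative, and each constraint has a lower and an upper bound.

One might expect MRFS to be easy when each row is an interval of consecutive variables and all these intervals share a variable. Their main theorem [5, Theorem 4.2, in gap form Theorem 4.4] shows that even this case has no PTAS unless $P = NP$. The purpose of this paper is to give a short proof of that theorem.

### 1.1 Related work

Amaldi and Kann [1] began the study of the approximability of maximum feasible subsystems. Feige and Reichman [7] proved nearly linear inapproximability for equations with arbitrary rational coefficients, unless $NP \subseteq BPP$.

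For interval matrices, the hardness proof in [5] reduces from MAX-2-SAT. It uses a gadget of twelve intervals for each variable, four kinds of clause gadget, and a common central interval. The variable gadgets and the central interval are replicated so that an optimal solution must encode a truth assignment. We know of no other proof of the theorem. When the bounds may be violated slightly, approximation schemes were given in [5] and by Grandoni and Rothvoss [8].

The closest argument to ours is in a second paper of Elbassioni, Raman, Ray and Sitters [6, Theorem 8]. They prove APX-hardness of highway pricing with negative prices, when all customers share an edge, by passing to a bipartite graph and reducing from MAX-CUT on cubic graphs. That result has a different objective and no sign constraint. We use the same bipartite view of a clique of intervals, and the same source problem. We also use the folklore observation that a graph drawn on the line with edges of odd integer length is bipartite.

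For general 0/1-matrices, a lower bound of $n^{1/3-\epsilon}$ unless $NP = ZPP$ was shown in [5, Theorem 3.5]. Chalermsook, Laekhanukit and Nanongkai [3] raised the exponent to $1-\epsilon$. Both proofs pass through semi-induced matchings, and the second rests on subadditivity inequalities for graph products.

### 1.2 Our results

Our main contribution is the proof of Theorem 4.1, which contains Theorems 4.2 and 4.4 of [5] with all their restrictions. Its only external ingredient is the gap hardness of MAX-CUT, which takes the place of the gap hardness of MAX-2-SAT.

The simplification is that we never force the variables to take Boolean values. Every real vector defines a cut by a parity rule, and an edge can satisfy two of its three equations only if it is cut. Variable gadgets and replication are therefore unnecessary. Table 1 compares the two proofs.

| | Proof in [5] | Section 4 |
|---|---|---|
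| Source problem | MAX-2-SAT | MAX-CUT |
| Rows per variable or vertex | 12, each replicated | none |
| Rows per clause or edge | 2, in four patterns | 3, in one pattern |
| Further rows | a replicated central interval | none |
| Soundness | classify the optimal configurations, then force them | subtract two equations |

Table 1: The two reductions for cliques of intervals.

We also give a short proof of the polynomial lower bound for general matrices with exponentially large right-hand sides (Theorem 3.1). The result and the ideas of the construction are from [3, 5]. Our only change is to carry out the count directly on the values of the variables, without matchings. The algorithms of [5] and its polylogarithmic lower bound are not treated here.

Section 2 fixes notation and states the results we cite. Section 3 deals with general matrices. Section 4 proves the main theorem and does not depend on Section 3. We conclude in Section 5.

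## 2 Notation and Preliminaries

An instance of MRFS consists of $m$ constraints $\ell_i \le a_i^T x \le u_i$, where $a_i \in \{0,1\}^n$ and $0 \le \ell_i \le u_i$. All our instances are unweighted and consist of equations, i.e., $\ell_i = u_i$. We write $L = \max_i \ell_i$, and $OPT$ for the largest number of constraints satisfied by a single $x \in \mathbb{R}^n_+$.

For $\beta \ge 1$, a vector $x$ *$\beta$-satisfies* constraint $i$ if $\ell_i \le a_i^T x \le \beta u_i$. An *$(\alpha,\beta)$-approximation algorithm* finds, in polynomial time, a vector $x \ge 0$ that $\beta$-satisfies at least $OPT/\alpha$ constraints.

A 0/1-matrix is an *interval matrix* if the ones in each row are consecutive. It *represents a clique* if some column consists entirely of ones.

For a graph $G$, let $\mathrm{mc}(G)$ be the largest number of edges in a cut, and $\iota(G)$ the largest size of an independent set. Graphs have no loops, and parallel edges do no harm. We use two standard results, the first in Section 4 and the second in Section 3.

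**Proposition 2.1.** ([2, 11]) *There are constants $0 < s < c \le 1$ such that, for a graph $G$ with $q \geq 1$ edges, it is NP-hard to distinguish $\mathrm{mc}(G) \ge cq$ from $\mathrm{mc}(G) \le sq$.*

**Proposition 2.2.** ([9, 13]) *For every fixed $\eta \in (0,1/2)$ and a graph $G$ with $p$ vertices, it is NP-hard to distinguish $\iota(G) \ge p^{1-\eta}$ from $\iota(G) \le p^{\eta}$.*

## 3 MRFS with general 0/1-matrices

Here the right-hand sides are exponentially large and are written in binary.

**Theorem 3.1.** *Fix $\epsilon \in (0,1)$ and $\beta \ge 1$. Unless $P = NP$, MRFS has no $(O(n^{1-\epsilon}),\beta)$-approximation algorithm, even for systems of $n$ equations in $n$ variables.*

Let $G = (V,E)$ have $p$ vertices, let $k$ be a fixed positive integer, and list the $n = p^k$ tuples of $V^k$ as $w^1,\dots,w^n$. Write $i \sim j$ if $\{w^i_t, w^j_t\} \in E$ for some coordinate $t$. Put $B = \lfloor \beta n \rfloor + 1$ and consider the system

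$$x_i + \sum_{j \sim i} x_j = B^i, \qquad i = 1,\dots,n. \tag{3.1}$$

It can be written down in polynomial time. Since $i \not\sim i$, its coefficients are 0 or 1.

**Lemma 3.1.** *The system (3.1) has $OPT \ge \iota(G)^k$, and every $x \ge 0$ $\beta$-satisfies at most $\iota(G)^k + kp$ of its rows.*

*Proof.* Let $I$ be a maximum independent set. Set $x_i = B^i$ if $w^i \in I^k$, and $x_i = 0$ otherwise. This satisfies the $|I|^k$ rows with $w^i \in I^k$.

Now let $x \ge 0$ be arbitrary, and let $T$ be the set of rows it $\beta$-satisfies. For $i \in T$, let $M_i$ be the largest value of a variable in row $i$. Then $B^i/n \le M_i \le \beta B^i$. As $B > \beta n$, the numbers $M_i$, $i \in T$, increase strictly with $i$.

Let $T_0 = \{i \in T : M_i = x_i\}$. If $i < j$ both lie in $T_0$ and $i \sim j$, then $M_i \ge x_j = M_j$, a contradiction. So for each $t$ the set $\{w^i_t : i \in T_0\}$ is independent in $G$, and hence $|T_0| \le \iota(G)^k$.

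If $i \in T \setminus T_0$, then $M_i$ is attained at a neighbour of $i$. Thus for some coordinate $t$ and for $v = w^i_t$,

$$M_i = \max\{x_j : \{v, w^j_t\} \in E\}.$$

The right-hand side depends only on the pair $(t,v)$. There are $kp$ such pairs and the $M_i$ are distinct, so $|T \setminus T_0| \le kp$. ∎

*Proof of Theorem 3.1.* Take $\eta = \epsilon/4$ and $k = \lceil 1/\eta \rceil$, so that $p \le n^\eta$. If $\iota(G) \ge p^{1-\eta}$, then $OPT \ge n^{1-\eta}$, and the algorithm $\beta$-satisfies $\Omega(n^{3\eta})$ rows. If $\iota(G) \le p^\eta$, it $\beta$-satisfies at most $(k+1)n^\eta$ rows. This separates the two cases of Proposition 2.2 once $p$ exceeds a constant, and smaller graphs can be checked directly. ∎

## 4 Maximum feasible subsystems with interval matrices

We now come to the main theorem.

**Theorem 4.1.** *Consider instances of MRFS in which the matrix is an interval matrix representing a clique, all constraints are equations with integer right-hand sides, and $L \le 2n+1$.*

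*(i) There are constants $\epsilon > \delta > 0$ such that it is NP-hard to distinguish $OPT \ge (1-\epsilon)m$ from $OPT \le (1-\epsilon-\delta)m$ on these instances.*

*(ii) There is a constant $\alpha > 1$ such that, unless $P = NP$, these instances admit no $(\alpha,1)$-approximation algorithm.*

### 4.1 Proof of Theorem 4.1

Let $G$ be a graph with vertices $1,\dots,p$ and edges $e_1,\dots,e_q$. We use $n = p+q$ variables, arranged in the order

$$y_p,\ \dots,\ y_2,\ y_1,\ z_1,\ z_2,\ \dots,\ z_q .$$

Write $Y_i = y_1 + \dots + y_i$ and $Z_k = z_1 + \dots + z_k$, with $Y_0 = Z_0 = 0$.

**Edge gadget:** For each edge $e_k = \{i,j\}$ with $i < j$, the system contains the three equations

$$Y_i + Z_k = 2(i+k), \tag{4.1}$$

$$Y_j + Z_k = 2(j+k) - 1, \tag{4.2}$$

$$Y_j + Z_k = 2(j+k) + 1. \tag{4.3}$$

There are no other constraints, so $m = 3q$. Every left-hand side is a sum of consecutive variables that includes $y_1$, and every right-hand side is a positive integer at most $2n+1$. The instance therefore has the form required by the theorem.

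**Lemma 4.1.** $OPT = q + \mathrm{mc}(G)$.

*Proof.* Let $\chi : \{1,\dots,p\} \to \{0,1\}$ describe a maximum cut. Prescribe the partial sums by

$$Y_v = 2v + \chi(v) \ \text{ for each vertex } v, \qquad Z_k = 2k - \chi(\min e_k) \ \text{ for each edge } e_k .$$

Consecutive partial sums differ by 1, 2 or 3, so all variables are positive. For $e_k = \{i,j\}$ with $i<j$, equation (4.1) holds, and

$$Y_j + Z_k = 2(j+k) + \chi(j) - \chi(i).$$

So if $e_k$ is cut, one of (4.2) and (4.3) holds as well. Hence $OPT \ge q + \mathrm{mc}(G)$.

For the reverse direction, take any real values of the variables, and colour each vertex $v$ by the parity of $\lfloor Y_v \rfloor$. Equations (4.2) and (4.3) exclude each other, so at most two equations of an edge hold. If two hold for $e_k = \{i,j\}$ with $i<j$, then one of them is (4.1). Subtracting it from the other gives

$$Y_j - Y_i = 2(j-i) \pm 1 .$$

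This is an odd integer, so $\lfloor Y_i \rfloor$ and $\lfloor Y_j \rfloor$ have different parities and $e_k$ is cut. The number of satisfied equations is thus at most $q$ plus the size of this cut. Hence $OPT \le q + \mathrm{mc}(G)$. ∎

*Proof of Theorem 4.1.* By Lemma 4.1, the two cases of Proposition 2.1 become $OPT \ge (1+c)q$ and $OPT \le (1+s)q$. Since $m = 3q$, part (i) holds with

$$\epsilon = \frac{2-c}{3}, \qquad \delta = \frac{c-s}{3},$$

and these satisfy $\epsilon \ge 1/3 > \delta > 0$. An $(\alpha,1)$-approximation algorithm with $1 < \alpha < (1+c)/(1+s)$ would distinguish the two cases, which gives part (ii). ∎

**Remark 1:** The gap version is phrased in [5] as a drawing problem, MID. There the order of the end-points is prescribed, some end-points are shared, and as many intervals as possible must receive their specified lengths. This is the same problem, with the variables as the distances between consecutive points. In our instance the points are $-Y_p \le \dots \le -Y_1 \le Z_1 \le \dots \le Z_q$, and each equation specifies the length of an interval $[-Y_v, Z_k]$.

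**Remark 2:** Any $\alpha \in (1, 51/50)$ works in part (ii). By the proof of Lemma 4.1 and the bound $q \le 2\,\mathrm{mc}(G)$, an $(\alpha,1)$-approximation yields in polynomial time a cut of size at least

$$\frac{q + \mathrm{mc}(G)}{\alpha} - q \ \ge\ \Big(\frac{3}{\alpha} - 2\Big)\,\mathrm{mc}(G).$$

For $\alpha < 51/50$ the coefficient exceeds $16/17$. Approximating unweighted MAX-CUT within any constant factor above $16/17$ is NP-hard [4, 10, 12].

## 5 Conclusion

The APX-hardness of MRFS on a clique of intervals follows from the identity $OPT = q + \mathrm{mc}(G)$. The lower bound on $OPT$ uses only the values 1, 2 and 3, while the upper bound holds for all real vectors. So the theorem remains true if the variables must be integral or strictly positive, or if they may be negative.

In our interval instances, a third of the equations can always be satisfied, so this reduction can give only a constant gap. It does not address the question raised in [5] of whether cliques admit a polylogarithmic approximation without violations.
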